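# The Data-driven Multi-item Newsvendor Problem: A Proof by Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract**

De Raaij and Unneberg [7] showed that sample average approximation (SAA) efficiently learns an almost optimal supply in the multi-item newsvendor problem. We give a short, self-contained proof of their theorem. The excess cost is at most a constant times an average of errors in estimated coin biases, and Jensen's inequality reduces this average to a single coin. The proof uses no grid, union bound, pseudo-dimension or uniform convergence theorem. It also removes the term $k\ln(1+6LkQ/\varepsilon)$ from their sample size.

## 1 Introduction

An agent stocks $k$ items before seeing their demands $d\in\mathbb R^k_{\ge0}$. The demands follow an unknown distribution $\mathcal D$ and may be arbitrarily correlated. Each unit of unmet demand for item $i$ costs $b_i\ge0$, and each unsold unit costs $h_i\ge 0$. We write $L=\max_i\max\{b_i,h_i\}$ and assume $L>0$. A supply $q$ has realized and expected cost

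$$f_q(d)=\sum_{i=1}^k \big[b_i(d_i-q_i)^++h_i(q_i-d_i)^+\big],\qquad c(q)=\mathop{\mathbb E}_{d\sim\mathcal D}[f_q(d)].$$

It must lie in the budget set $B=\{q\in\mathbb R^k_{\ge0}:\sum_i q_i\le Q\}$, where $Q>0$. Let $q^*$ minimize $c$ on $B$.

The agent sees i.i.d. samples $d^{(1)},\dots,d^{(m)}$ from $\mathcal D$. Under SAA she chooses any minimizer $\hat q\in B$ of the empirical cost $\hat c(q)=\frac1m\sum_j f_q(d^{(j)})$.

The main theorem of de Raaij and Unneberg [7, Theorem 9] says that if $\|d\|_\infty\le D$ almost surely and

$$m\ \ge\ \frac{18L^2(kD+Q)^2}{\varepsilon^2}\Big[k\ln\Big(1+\frac{6LkQ}{\varepsilon}\Big)+\ln\frac2\delta\Big],\tag{1}$$

then $|c(\hat q)-c(q^*)|\le\varepsilon$ with probability at least $1-\delta$. They complement it with an algorithm that computes $\hat q$ in time $O(km\log m)$.

### 1.1 Related Literature

Levi et al. [12] proved sample bounds for SAA with a single item, and Chen and Ma [6] survey that case. For several items, de Raaij and Unneberg [7] give two arguments. The first bounds a pseudo-dimension by counting cells of a hyperplane arrangement. The second, which yields (1), places a grid on $B$, applies Hoeffding's inequality at each grid point, takes a union bound, and extends the estimate to $B$ by Lipschitz continuity.

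Standard tools offer other routes, each resting on a substantial general result. One can apply the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality to each marginal and take a union bound. Chen and Ma [6] use DKW for one item, and Bertsimas et al. [2] treat the multi-item model through tests on its marginals. However, DKW is itself a uniform convergence theorem; its recent simplified proofs, by Reeve [14] and Le Boudec [11], are papers in their own right. Alternatively, one can bound an expected deviation and then apply McDiarmid's martingale inequality. The expectation can be bounded through Rademacher complexity, as Xie et al. [15] and Epstein and Ma [9] do in other inventory models, or through the Wasserstein estimates of Bobkov and Ledoux [4]. The only concentration estimate that we need is the exponential moment bound for coin tosses, which we prove in three lines.

Our ingredients are classical, and our contribution is to combine them so that the general results become unnecessary. The integral formula for the cost is standard [6, Section 2]. Besbes et al. [3] bound single-item regret by the Wasserstein distance, which is the idea behind (4) below. The use of Jensen's inequality for an average of dependent variables appears in Hoeffding [10, Section 5]. The extra step in Section 3 is a change of measure of the kind used in PAC-Bayesian bounds [13]. The algorithm is Dantzig's greedy rule [8], which Boonstra et al. [5] apply to a budgeted newsvendor with three-point demands.

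### 1.2 Results

In Section 2, we prove the main theorem of [7] with a smaller sample size. That section contains the whole proof.

In Section 3, we show that one more step gives a sample size logarithmic in $k$, even for unbounded demand.

In Section 4, we derive an exact $O(km\log m)$ algorithm from the same cost formula. The pseudo-dimension bound and the dual VC-dimension conjecture of [7] play no role here, and we do not address them.

## 2 The sample complexity by averaging

**Theorem 1.** *Suppose that $\|d\|_\infty\le D$ almost surely, where $D>0$. Let $\varepsilon>0$ and $0<\delta<1$. If*

$$m\ \ge\ \frac{2L^2(kD)^2}{\varepsilon^2}\ln\frac2\delta,\tag{2}$$

*then with probability at least $1-\delta$, every empirical minimizer $\hat q$ satisfies $0\le c(\hat q)-c(q^*)\le\varepsilon$.*

Every $m$ satisfying (1) satisfies (2). Hence Theorem 1 implies Theorem 9 of [7], and also the weaker asymptotic bound in their Theorem 8. We need one fact about coins, a special case of Hoeffding's lemma [10].

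**Lemma 2.** *Let $\hat p$ be the fraction of heads in $m$ independent tosses of a coin with heads probability $p$. Then $\mathbb E\,e^{s|\hat p-p|}\le 2e^{s^2/(8m)}$ for all $s\ge0$.*

*Proof.* Let $\psi(u)=\ln(1-p+pe^u)-pu$. Then $\psi(0)=\psi'(0)=0$ and $\psi''(u)=\rho(1-\rho)\le\frac14$, where $\rho=pe^u/(1-p+pe^u)$. Thus $\psi(u)\le u^2/8$ for all real $u$. By independence, $\mathbb E\,e^{\pm s(\hat p-p)}=e^{m\psi(\pm s/m)}\le e^{s^2/(8m)}$. Add the two bounds. $\square$

*Proof of Theorem 1.* Let

$$F_i(t)=\Pr(d_i\le t),\qquad \hat F_i(t)=\tfrac1m\#\{j:d^{(j)}_i\le t\},\qquad Z_i=F_i-\hat F_i .$$

As a function of $q_i$, the cost $f_q(d)$ has slope $-b_i$ to the left of $d_i$ and slope $h_i$ to the right. Integrating the slopes and taking expectations gives

$$c(q)=c(0)+\sum_{i=1}^k\int_0^{q_i}\big[(b_i+h_i)F_i(t)-b_i\big]\,dt.\tag{3}$$

The same formula holds with $\hat c,\hat F_i$ in place of $c,F_i$. We have $\hat c(\hat q)\le\hat c(q^*)$, and almost surely each $Z_i$ vanishes on $[D,\infty)$. Therefore

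$$\begin{aligned}
0\le c(\hat q)-c(q^*)&\le (c-\hat c)(\hat q)-(c-\hat c)(q^*)\\
&=\sum_{i=1}^k(b_i+h_i)\int_{q_i^*}^{\hat q_i}Z_i(t)\,dt\ \le\ 2LkD\,\Delta,
\end{aligned}\tag{4}$$

where

$$\Delta=\frac1{kD}\sum_{i=1}^k\int_0^D|Z_i(t)|\,dt .$$

The quantity $\Delta$ is an average, and it does not involve $\hat q$. For fixed $i$ and $t$, the number $\hat F_i(t)$ is the fraction of heads in $m$ independent tosses with heads probability $F_i(t)$. So Jensen's inequality and Lemma 2 give

$$\mathbb E\,e^{s\Delta}\ \le\ \frac1{kD}\sum_{i=1}^k\int_0^D\mathbb E\,e^{s|Z_i(t)|}\,dt\ \le\ 2e^{s^2/(8m)} .$$

Take $r=\varepsilon/(2LkD)$ and $s=4mr$. By Markov's inequality and (2),

$$\Pr(\Delta>r)\le 2e^{s^2/(8m)-sr}=2e^{-2mr^2}\le\delta .$$

When $\Delta\le r$, the right-hand side of (4) is at most $\varepsilon$. $\square$

## 3 Using the budget: an improved bound

The proof above never used the budget constraint. If $Q$ is small, the integrals in (4) cover only a small set, and it is better to average over that set.

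**Theorem 3.** *Suppose that the demands have finite means and that $\|d\|_\infty\le D$ almost surely, where $0<D\le\infty$. Put $R=\min\{D,Q\}$ and $V=\min\{2Q,kR\}$. The conclusion of Theorem 1 holds whenever*

$$m\ \ge\ \frac{2L^2V^2}{\varepsilon^2}\ln\frac{2kR}{V\delta}.\tag{5}$$

*In particular, $m\ge 8L^2Q^2\varepsilon^{-2}\ln(2k/\delta)$ suffices.*

*Proof.* Regard $Z_i(t)$ as a function $Z$ on $\Omega=\{1,\dots,k\}\times[0,R]$, a union of $k$ intervals. The points $(i,t)\in\Omega$ with $t$ between $q^*_i$ and $\hat q_i$ have total length at most $V$, because $\|\hat q-q^*\|_1\le2Q$. Enlarge this set to a set $A\subseteq\Omega$ of length exactly $V$. The integral expression in (4) gives $c(\hat q)-c(q^*)\le2L\int_A|Z|$.

Take $r=\varepsilon/(2LV)$ and $s=4mr$. If $c(\hat q)-c(q^*)>\varepsilon$, then the average of $|Z|$ on $A$ exceeds $r$, and Jensen's inequality gives

$$e^{sr}<\frac1V\int_Ae^{s|Z|}\le\frac1V\int_\Omega e^{s|Z|}.$$

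The last expression does not involve $\hat q$. By Lemma 2, its expectation is at most $(2kR/V)e^{s^2/(8m)}$. By Markov's inequality, it exceeds $e^{sr}$ with probability at most $(2kR/V)e^{-2mr^2}\le\delta$. The final claim follows from $R\le V\le2Q$. $\square$

For comparison, the sharp DKW inequality states that $\Pr(\sup_t|Z_i(t)|>r)\le2e^{-2mr^2}$ [14]. With a union bound over the items, it gives the sample size $2L^2V^2\varepsilon^{-2}\ln(2k/\delta)$. Since $R\le V$, the bound (5) is never larger.

## 4 Learning algorithm

It remains to compute $\hat q$. The empirical version of (3) turns this into a continuous knapsack problem.

### 4.1 Derivation

Sort the observed demands for item $i$ as $x_{i,1}\le\dots\le x_{i,m}$, and set $x_{i,0}=0$. Call the possibly empty interval $[x_{i,j-1},x_{i,j})$ *piece* $(i,j)$. On this piece $\hat F_i=(j-1)/m$, so by (3) each unit stocked there lowers $\hat c$ by the *value*

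$$v_{ij}=b_i-(b_i+h_i)\frac{j-1}{m}.$$

Units beyond $x_{i,m}$ have value $-h_i\le0$.

**Algorithm 1.** Discard the pieces with $v_{ij}\le0$. Fill the others in decreasing order of value, the last one possibly in part, until all are full or the filled length reaches $Q$. Let $y_{ij}$ be the length filled in piece $(i,j)$, and return $\hat q_i=\sum_jy_{ij}$.

### 4.2 Correctness of Algorithm 1

All sums below run over the pieces of positive value. For each item, these pieces come first and their values strictly decrease in $j$. The algorithm therefore fills exactly $[0,\hat q_i)$ for item $i$. Hence $\hat q\in B$ and $\hat c(0)-\hat c(\hat q)=\sum v_{ij}y_{ij}$.

For any $q\in B$, let $y'_{ij}$ be the length of the part of piece $(i,j)$ inside $[0,q_i)$. Then $\sum y'_{ij}\le Q$ and $\hat c(0)-\hat c(q)\le\sum v_{ij}y'_{ij}$.

Let $\lambda$ be the largest value of a retained piece that is not full, or $0$ if there is none. Pieces of value above $\lambda$ are full, and those below $\lambda$ are unused. If $\lambda>0$, then $\sum y_{ij}=Q$. It follows that

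$$\hat c(q)-\hat c(\hat q)\ \ge\ \sum v_{ij}(y_{ij}-y'_{ij})\ \ge\ \lambda\sum(y_{ij}-y'_{ij})\ \ge\ 0 .$$

Sorting all the pieces gives running time $O(km\log(km))$. Balas and Zemel [1] showed that the greedy solution of a continuous knapsack problem with $n$ pieces can be found in $O(n)$ operations by median selection. With their method, the initial sorting of the observations dominates, and the running time is $O(km\log m)$, as in [7].

## References

[1] Egon Balas and Eitan Zemel. An algorithm for large zero-one knapsack problems. *Operations Research*, 28(5), 1980.

[2] Dimitris Bertsimas, Vishal Gupta, and Nathan Kallus. Robust sample average approximation. arXiv:1408.4445, 2014.

[3] Omar Besbes, Will Ma, and Omar Mouchtaki. Beyond IID: Data-driven decision-making in heterogeneous environments. arXiv:2206.09642, 2022.

[4] Sergey Bobkov and Michel Ledoux. *One-Dimensional Empirical Measures, Order Statistics, and Kantorovich Transport Distances*. Memoirs of the American Mathematical Society, 261(1259), 2019.

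[5] Guus Boonstra, Wouter J. E. C. van Eekelen, and Johan S. H. van Leeuwaarden. Robust knapsack ordering for a partially-informed newsvendor with budget constraint. arXiv:2301.02662, 2023.

[6] Zhuoxin Chen and Will Ma. Survey of data-driven newsvendor: Unified analysis and spectrum of achievable regrets. arXiv:2409.03505, 2024.

[7] Jakob de Raaij and Ulrik Unneberg. The data-driven multi-item newsvendor problem: A learning theoretic perspective. Manuscript.

[8] George B. Dantzig. Discrete-variable extremum problems. *Operations Research*, 5(2), 1957.

[9] Boris Epstein and Will Ma. Optimizing inventory placement for a downstream online matching problem. arXiv:2403.04598, 2024.

[10] Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

[11] Jean-Yves Le Boudec. An elementary proof of the Dvoretzky–Kiefer–Wolfowitz–Massart inequality. arXiv:2607.04387, 2026.

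[12] Retsef Levi, Robin O. Roundy, and David B. Shmoys. Provably near-optimal sampling-based policies for stochastic inventory control models. *Mathematics of Operations Research*, 32(4):821–839, 2007.

[13] David A. McAllester. Some PAC-Bayesian theorems. *Machine Learning*, 37:355–363, 1999.

[14] Henry W. J. Reeve. A short proof of the Dvoretzky–Kiefer–Wolfowitz–Massart inequality. arXiv:2403.16651, 2024.

[15] Yaqi Xie, Will Ma, and Linwei Xin. VC theory for inventory policies. arXiv:2404.11509, 2024.
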